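\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[letterpaper]{geometry}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\DTC}{\mathrm{DTC}}

\begin{document}

\title{The integrality gap of directed tree cover on a given digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a digraph $G$ with a root $r$, an $r$-branching cover is a tree directed away from $r$ whose nodes meet every arc of $G$. Finding a cheapest one under nonnegative arc costs contains weighted Set Cover. We ask how large the integrality gap of the cut relaxation can be when $G$ and $r$ are fixed and only the costs vary. For every rooted digraph that has such a cover, we show that the answer is $\Theta(1+\sigma(G,r))$, with absolute constants. The combinatorial parameter $\sigma$ measures the set cover instances that lie in $G$ and can be supplied from the root. The upper bound is attained by a polynomial-time rounding algorithm. For directed tree cover, and for directed Steiner tree in quasi-bipartite graphs, this gives ratio $O(p)$ when the underlying graph has no subdivision of $K_p$, and $O(\log (g+2))$ when it has Euler genus $g$. Both are tight, up to a constant factor, as bounds on the gap. The previous bounds were $O(p\sqrt{\log p})$, for graphs with no $K_p$ minor, and $O(\sqrt{g+1})$.
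\end{abstract}

\section{Introduction}
Let $G=(V,A)$ be a digraph with nonnegative rational arc costs $c$. A \textit{directed tree cover} of $G$ is a subtree, directed away from its root, that contains at least one end of every arc of $G$. When the root is $r$, it is called an \textit{$r$-branching cover}. The \textit{minimum directed tree cover problem} (DTCP) asks for a cheapest directed tree cover. Two other problems are closely related to it:
\begin{itemize}
\item the tree cover problem in undirected graphs;
\item the \textit{quasi-bipartite directed Steiner tree problem} (QDST), in which a tree rooted at $r$ must reach given terminals, and every arc has $r$ or a terminal as an end.
\end{itemize}
The undirected problem goes back to Arkin, Halld\'orsson and Hassin \cite{Arkin}. It has a 3-approximation by LP rounding \cite{KKPS} and a combinatorial 2-approximation \cite{Fujito}. Nguyen \cite{Nguyen} showed that the directed problem contains weighted Set Cover, and studied its cut relaxation. He also stated a ratio of $\max\{2,\ln D^+\}$, where $D^+$ is the maximum outdegree. We do not use that bound (see Remark~\ref{rem:nguyen}). Hibi and Fujito \cite{Hibi} obtained ratio $O(\log n)$ for DTCP and QDST, and Friggstad, K\"onemann and Shadravan \cite{FKS} proved a logarithmic bound on the integrality gap of QDST. The work closest to ours is that of Friggstad and Mousavi \cite{FM}. They bound the gap of QDST by 20 on planar graphs, and by $O(d)$ when all minors of the underlying graph have average degree at most $d$. This gives $O(p\sqrt{\log p})$ without a $K_p$ minor and $O(\sqrt{g+1})$ in Euler genus $g$.

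Nguyen's reduction shows that some digraphs have a large gap because they encode Set Cover. In this paper we ask whether a digraph can have a large gap for any other reason. Fix $G$ and $r$. Let $\gap(G,r)$ be the supremum, over all costs, of the ratio between the cost of a cheapest $r$-branching cover and the value of the cut relaxation $\DTC(G)$, which is recalled in Section~\ref{sec:lp}. We read $0/0$ as 1. In Section~\ref{sec:obs} we define \textit{obstructions} of order $k$. Roughly, an obstruction is a set system inside $G$ in which every element lies in $k$ sets, the elements outnumber the sets by a factor $2^k$, and the root reaches the sets robustly without passing through the elements. Let $\sigma(G,r)$ be the largest order of an obstruction.

\begin{theorem}\label{thm:main}
If $G$ has an $r$-branching cover, then
$$\frac{\sigma(G,r)}{32}\ \le\ \gap(G,r)\ \le\ 448\,(\sigma(G,r)+6).$$
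Moreover, a polynomial-time algorithm, which is not given $\sigma(G,r)$, turns any rational $x\in \DTC(G)$ into an $r$-branching cover of cost at most $448(\sigma(G,r)+6)\,c(x)$ that contains every node $v$ with $x(\delta^-(v))\ge 1/2$.
\end{theorem}

\begin{corollary}\label{cor:classes}
DTCP and QDST can be approximated in polynomial time, relative to their rooted cut relaxations, within
\begin{itemize}
\item $O(p)$ if the underlying graph has no subdivision of $K_p$;
\item $O(\log (g+2))$ if the underlying graph has Euler genus at most $g$;
\item $O(\log (D^++2))$ if all nodes other than the root have outdegree at most $D^+$.
\end{itemize}
As bounds on the integrality gap, all three are tight up to a constant factor. The first is tight even for graphs with no $K_p$ minor.
\end{corollary}

\begin{corollary}\label{cor:dich}
Let $\mathcal G$ be a class of undirected graphs closed under subgraphs. Then $\gap(G,r)$ is bounded over the feasible rooted digraphs with underlying graph in $\mathcal G$ if and only if, for some $p$, no graph of $\mathcal G$ contains a subdivision of $K_p$.
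\end{corollary}

The main difficulty comes from the directions of the arcs. A digraph may contain arbitrarily rich set systems and still have gap 1, because the only way to the sets leads through the elements. The proof must therefore locate a set system that the root can actually use.

Section~\ref{sec:obs} introduces obstructions, and Section~\ref{sec:lp} proves the lower bound. Section~\ref{sec:alg} gives the algorithm and its analysis.

We use the following notation. Let $n=|V|$. For $S\subseteq V$, $\delta^-(S)$ is the set of arcs entering $S$, and $(S:S')$ is the set of arcs with tail in $S$ and head in $S'$. We write $v$ for $\{v\}$. For a vector $x$ on the arcs, $x(P)=\sum_{e\in P}x_e$ and $c(x)=\sum_e c_ex_e$. A set is \textit{stable} if it induces no arc. \textit{Reachable} means reachable from $r$ unless another origin is named. Digraphs have no loops. Arcs entering $r$ play no role and are ignored.

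\section{Minimum $r$-branching cover and set cover obstructions}\label{sec:obs}
DTCP is solved by trying every root. From now on we fix $r$ and assume that $G$ has an $r$-branching cover.

\subsection{Obstructions}
A node $s\notin M$ \textit{feeds} a set $M$ if $(s:M)\neq\emptyset$.

\begin{definition}
Let $Y\subseteq V\setminus r$ be nonempty. Let $\mathcal M$ be a family of pairwise disjoint nonempty subsets of $V\setminus(Y\cup r)$, each inducing a strongly connected subgraph (single nodes are allowed). The pair $(Y,\mathcal M)$ is an \emph{obstruction of order} $k\ge1$ if
\begin{description}
\item[(O1)] $|\mathcal M|\ge 2^k|Y|$, and every $M\in\mathcal M$ is fed by at least $k$ nodes of $Y$;
\end{description}
and, for every $Z\subseteq Y$ with $|Z|<k$,
\begin{description}
\item[(O2)] every node of $Y\setminus Z$ is reachable by a path that avoids $Z$ and all sets of $\mathcal M$;
\item[(O3)] some $r$-branching cover of $G$ avoids $Z$.
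\end{description}
We let $\sigma=\sigma(G,r)$ be the largest order of an obstruction, or $0$ if there is none.
\end{definition}

The nodes of $Y$ play the sets of a set cover instance, and the members of $\mathcal M$ play the elements. The basic example is the digraph $G_k$ made of $r$, a set $Y$ of $k$ nodes and $k2^k$ sinks, with all arcs from $r$ to $Y$ and from $Y$ to the sinks. It has $\sigma(G_k,r)\ge k$.

Neither (O2) nor (O3) can be dropped from Theorem~\ref{thm:main}. In $G_k$, replace the arcs leaving $r$ by a path from $r$ through all the former sinks to a new node $u$, and join $u$ to $Y$. Only (O2) fails. Alternatively, attach a pendant outgoing arc to each node of $Y$ in $G_k$. For $k\ge2$, only (O3) fails. In both cases the gap is 1. Indeed, the cut constraints force every arc of the path, respectively every arc leaving $r$, and these arcs already form a cover.

\subsection{Digraphs without large obstructions}
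\begin{proposition}\label{prop:sigma}
Suppose that $\sigma\ge1$.
\begin{enumerate}
\item $\sigma\le\log_2 n$, and $\sigma\le\log_2D^+$ if all nodes other than $r$ have outdegree at most $D^+$.
\item If the underlying graph has Euler genus at most $g$, then $\sigma\le2$ or $2^\sigma\le g$.
\item If the underlying graph has no subdivision of $K_p$, then $\sigma=O(p)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $(Y,\mathcal M)$ have order $k=\sigma$, and let $q=|\mathcal M|$. The first item follows from $2^k|Y|\le q\le\min\{n,D^+|Y|\}$.

Contracting the sets of $\mathcal M$ yields a simple bipartite minor with $q+|Y|$ nodes and at least $kq$ edges. By Euler's formula, $kq\le 2(q+|Y|+g)$. If $k\ge3$, then $|Y|\le q/8$, so $3q/4\le2g$. As $q\ge 2^k|Y|\ge3\cdot2^k$, the second item follows.

For the third, build a simple graph $J$ on $Y$ by scanning $\mathcal M$. If two nodes of $Y$ feeding $M$ are not yet adjacent, join one such pair. The underlying graph of $G$ contains a subdivision of $J$. If some $M$ adds no edge, then $J$ contains $K_k$, and $k<p$. Otherwise $J$ has at least $2^k|Y|$ edges. A graph with no subdivision of $K_p$ has average degree $O(p^2)$ \cite{BT,KS}, so in this case $2^k=O(p^2)$. \qed
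\end{proof}

\section{Linear programming relaxation and the lower bound}\label{sec:lp}
Let $\mathcal F$ be the family of subsets of $V\setminus r$ that induce at least one arc. The relaxation of \cite{Nguyen} minimizes $c(x)$ over
$$\DTC(G)=\{x\in\mathbb R_+^A \mid x(\delta^-(S))\ge1 \mbox{ for all } S\in\mathcal F\}.$$
It can be solved in polynomial time, since the constraints can be separated by minimum cut computations. Our first lemma produces fractional solutions that make little use of $Y$.

\begin{lemma}\label{lem:frac}
Let $G'=(V,A')$ be a subgraph of $G$, let $Y\subseteq V\setminus r$, and let $h\ge1$ be an integer. Suppose that $G'-Z$ contains an $r$-branching cover of $G$ whenever $Z\subseteq Y$ and $|Z|<h$. Then some $x\in\DTC(G)$ with support in $A'$ has $x(\delta^-(s))\le2/h$ for all $s\in Y$.
\end{lemma}
\begin{proof}
Give weight 1 to the nodes of $Y$ and weight $h$ to the others. For $E\subseteq A'$, let $\phi_E(S)$ be the total weight of the distinct heads of the arcs in $E\cap\delta^-(S)$. We have $\phi_{A'}(S)\ge h$ for every $S\in\mathcal F$. Otherwise these heads form a set $Z\subseteq Y$ with $|Z|<h$, and no node of $S$ is reachable in $G'-Z$, so an arc inside $S$ cannot be covered.

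Let $E\subseteq A'$ be minimal with $\phi_E\ge h$ on $\mathcal F$. Suppose that three arcs $(u_1,s),(u_2,s),(u_3,s)$ of $E$ enter some $s\in Y$. By minimality, for $i=1,2$ there is $S_i\in\mathcal F$ with $\phi_E(S_i)=h$ such that $(u_i,s)$ is the only arc of $E\cap\delta^-(S_i)$ with head $s$. Both sets contain $s$ and $u_3$, so their intersection and their union lie in $\mathcal F$. Every node contributes at most as much to $\phi_E(S_1\cap S_2)+\phi_E(S_1\cup S_2)$ as to $\phi_E(S_1)+\phi_E(S_2)=2h$. The node $s$ contributes strictly less, since all its in-neighbors in $E$ lie in $S_1\cup S_2$. This is a contradiction.

So at most two arcs of $E$ enter each node of $Y$. Put $x_e=1/h$ on the arcs of $E$ with head in $Y$, $x_e=1$ on the other arcs of $E$, and $x_e=0$ elsewhere. Then $x(\delta^-(S))\ge\phi_E(S)/h\ge1$ on $\mathcal F$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
If there is an obstruction of order $k$, then $\gap(G,r)\ge k/32$.
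\end{theorem}
\begin{proof}
Let $(Y,\mathcal M)$ be the obstruction, $q=|\mathcal M|$ and $h=\lceil k/2\rceil$. For each $M\in\mathcal M$, fix a set $\Gamma(M)\subseteq Y$ of exactly $k$ nodes feeding $M$. Let $w_s$ be the number of $M$ with $s\in\Gamma(M)$, so that $w(Y)=kq$. Choose subsets $\Gamma'(M)\subseteq\Gamma(M)$ of size $h$ uniformly and independently.

Consider $Z\subseteq Y$ with $w(Z)\le kq/8$. Since $w(Z)=\sum_M|Z\cap\Gamma(M)|$, at least $q/2$ sets $M$ have $a=|Z\cap\Gamma(M)|\le k/4$. For such an $M$, the probability that $\Gamma'(M)$ misses $Z$ is
$$\prod_{i=0}^{a-1}\frac{k-h-i}{k-i}\ \ge\ 4^{-a}\ \ge\ 2^{-k/2}.$$
So $Z$ meets every $\Gamma'(M)$ with probability at most
$$\exp(-2^{-k/2}q/2)\le\exp(-2^{k/2-1}|Y|)<2^{-|Y|},$$
where we used $2^{-1/2}>\ln2$. By the union bound, we can fix the sets $\Gamma'(M)$ so that every $Z\subseteq Y$ meeting all of them has $w(Z)>kq/8$.

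Obtain $G'$ from $G$ by deleting, for each $M\in\mathcal M$, the arcs of $\delta^-(M)$ whose tail is not in $\Gamma'(M)$. Give cost $kq$ to the deleted arcs, cost $w_s$ to the arcs entering $s\in Y$, and cost 0 to all others.

An $r$-branching cover $T$ of cost less than $kq$ lies in $G'$. For $M\in\mathcal M$, take an arc from $\Gamma'(M)$ to $M$. The tree contains its tail or its head, and in the second case the tree enters $M$ from $\Gamma'(M)$. Hence $V(T)\cap Y$ meets every $\Gamma'(M)$. So every $r$-branching cover costs more than $kq/8$.

Now let $Z\subseteq Y$ with $|Z|<h$. By (O2), all of $Y\setminus Z$ is reachable in $G'-Z$. Every $M\in\mathcal M$ is strongly connected and fed by a node of $\Gamma'(M)\setminus Z$, so all its nodes are reachable too. The deleted arcs have their heads in these sets. Therefore the same nodes are reachable in $G'-Z$ as in $G-Z$, and by (O3) Lemma~\ref{lem:frac} applies. It gives a point of $\DTC(G)$ of cost at most $2w(Y)/h\le4q$. \qed
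\end{proof}

\begin{remark}\label{rem:nguyen}
The third item of Corollary~\ref{cor:classes} would follow from the ratio stated in \cite{Nguyen}, but the analysis given there is incomplete. In the set cover reduction of that paper, add the reverse of each pendant arc, at cost 0. Then Phase II of that algorithm has no uncovered critical node, and the analysis bounds the output by twice the LP value. The instance is still an arbitrary set cover instance, whose gap is unbounded.
\end{remark}

\section{Approximating the minimum $r$-branching cover}\label{sec:alg}
\subsection{Preliminary observations and algorithm overview}
\subsubsection{Preliminary observations.}
The analysis will run part of the algorithm again on auxiliary instances, so we describe that part in a general setting. A \textit{covering instance} consists of
\begin{itemize}
\item a digraph with root $r$ and costs $c\ge0$;
\item a partition of its nodes into a set $U\ni r$ and a stable set $W$;
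\item an \textit{intersecting family} $\mathcal C$ of nonempty subsets of $U\setminus r$: if two members meet, their intersection and their union are members.
\end{itemize}
A \textit{link} is a directed path of one or two arcs, with distinct ends in $U$, whose inner node (if any) is in $W$. It \textit{enters} $S\subseteq U$ if it starts outside $S$ and ends in $S$. The task is to enter every member of $\mathcal C$ by a link.

A vector $x\ge0$ is a \textit{fractional cover} if $x(\delta^-(S))\ge1$ for all node sets $S$ with $S\cap U\in\mathcal C$. We always assume that one exists. Then every $C\in\mathcal C$ is entered by some link, as one sees by taking for $S$ the set $C$ together with the nodes of $W$ that feed it. We write $c(x)=c_U(x)+c_W(x)$, according to whether the head of an arc is in $U$ or in $W$.

Given a set $F$ of links, call a member of $\mathcal C$ \textit{violated} if no link of $F$ enters it. The minimal violated sets are the \textit{moats}.

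\begin{proposition}\label{prop:moats}
A violated set that meets a moat contains it. In particular, moats are disjoint. If a link entering a moat $M$ is added to $F$, the other moats remain moats, and at most one new moat appears. The new moat contains $M$ and the first node of the link.
\end{proposition}
\begin{proof}
A link that enters $S\cap S'$ or $S\cup S'$ enters $S$ or $S'$. So the violated sets form an intersecting family, which gives the first claim. The new link ends in $M$ and so enters no other moat. A new moat was violated before, so it contains an old moat, which can only be $M$. It is unique by disjointness. It contains the first node of the link because the link does not enter it. \qed
\end{proof}

Thus, as $F$ grows, \emph{a later moat that meets an earlier moat contains it}.

\subsubsection{Algorithm overview.}
The input is $x\in\DTC(G)$. For each $k=1,\dots,\lfloor\log_2n\rfloor+1$ we run three phases, and we return the cheapest tree found.
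\begin{itemize}
\item Phase I selects a vertex cover $U$ by a threshold, as in \cite{KKPS}, and so defines a covering instance.
\item Phase II grows moats and collects links. A node of $W$ wanted by several moats may be bought for all of them together.
\item Phase III deletes superfluous links.
\end{itemize}
Without the joint purchases, Phases II and III are the method of Edmonds \cite{Edmonds} and Frank \cite{Frank}. Charging a shared node to the moats that it merges is an idea used in \cite{FKS}. The distinction between killing a moat and expanding it is central in \cite{FM}.

\subsection{Phase I}
Let $U$ consist of $r$ and the nodes $v$ with $x(\delta^-(v))\ge1/(2k)$, and let $W=V\setminus U$. Let $\mathcal C$ be the family of all nonempty subsets of $U\setminus r$. Obtain $x'$ from $x$ by multiplying by $2k$ the values of the arcs with head in $U$.

\begin{proposition}\label{prop:phase1}
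The set $W$ is stable, and $x'$ is a fractional cover.
\end{proposition}
\begin{proof}
An arc $(u,v)$ inside $W$ would give $x(\delta^-(\{u,v\}))<1$. Let $S\subseteq V\setminus r$ contain a node $v\in U$. If $S\in\mathcal F$, then $x'(\delta^-(S))\ge x(\delta^-(S))\ge1$. Otherwise $\delta^-(v)\subseteq\delta^-(S)$, and $x'(\delta^-(v))\ge1$. \qed
\end{proof}

\subsection{Phase II}
This phase and the next apply to any covering instance. Start at time $t=0$ with $F=\emptyset$. Let $y_M$ be the length of time during which $M$ has been a moat. The \textit{age} of $v\in U$ is $d(v)=\sum_{M\ni v}y_M$. It grows at unit rate while $v$ is in a moat, and $d(v)\le t$.

A node $s\in W$ is \textit{attached} to a moat $M$ if some arc $(s,v)$ with $v\in M$ has $c(s,v)\le d(v)$. Let $M^+$ consist of $M$ and the nodes attached to it. For $s\in W$, fix a cheapest entering arc $e_s=(u_s,s)$, and let $f_s$ be its cost ($f_s=\infty$ if there is no such arc).

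Time advances until no moat is left. Whenever one of the following rules applies, we execute it before time advances further.
\begin{description}
\item[Rule 1.] If a link that ends in $v$ enters a moat and costs at most $d(v)$, add it to $F$.
\item[Rule 2.] Suppose that $s$ is attached to $j\ge2$ moats, and that $(j-1)t\ge f_s$ or $e_s$ is already bought. Buy $e_s$ if it is not yet bought. For each of the $j$ moats that does not contain $u_s$, in turn, add to $F$ the link formed by $e_s$ and an arc attaching $s$ to that moat.
\end{description}
Every execution adds a new link, and every link enters a moat when it is added. While a moat remains, some rule will eventually apply. So the phase terminates.

Call a time \textit{regular} if no rule is executed and no attachment begins at that time. All but finitely many times are regular.

\begin{proposition}\label{prop:regular}
At a regular time $t$:
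\begin{description}
\item[(R1)] a link that ends in $v$ and enters a moat costs more than $d(v)$;
\item[(R2)] if $s$ is attached to $j\ge2$ moats, then $(j-1)t<f_s$, and $s$ lies on no link of $F$.
\end{description}
\end{proposition}
\begin{proof}
Only the last assertion needs a proof. If $s$ lies on a link added by Rule 1, then $f_s\le t$. If it lies on a link added by Rule 2, then $e_s$ is bought. In either case Rule 2 would apply. \qed
\end{proof}

By Proposition~\ref{prop:moats}, each initial moat starts a \textit{lineage}: an increasing sequence of moats, each replacing the previous one. A lineage $L$ ends, at a time $\tau(L)$, when its moat is entered and no new moat appears. Put
$$\Lambda=\sum_My_M=\sum_L\tau(L).$$

\subsection{Phase III}
Scan $F$ in the reverse order of insertion. Delete a link if the remaining links still enter every member of $\mathcal C$. Let $B$ be the set of links that are kept.

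\begin{lemma}\label{lem:cost}
The arcs used by the links of $B$ have total cost at most $2\Lambda$.
\end{lemma}
\begin{proof}
We first show that a set $M$ that was once a moat is entered by only one link of $B$. Let $F_0$ be the set of links at a moment when $M$ was a moat, and suppose that distinct $\ell_1,\ell_2\in B$ enter $M$. Both were added after that moment. Since $\ell_i$ was kept, some $S_i\in\mathcal C$ is entered by $\ell_i$ and by no other link of $B\cup F_0$. The set $S_i$ meets $M$ and is violated for $F_0$, so it contains $M$. Hence $S_1\cup S_2\in\mathcal C$, and $\ell_1$ or $\ell_2$ must enter this union. But $\ell_1$ ends in $S_2$ without entering it, so it starts in $S_2$. Likewise $\ell_2$ starts in $S_1$, a contradiction.

When a link $\ell$ ending in $v$ is added, every moat that has contained $v$ lies inside the current one, and so is entered by $\ell$. The cost of $\ell$, apart from a bought arc, is at most the value of $d(v)$ at that moment. It is therefore at most the sum of $y_M$ over the moats entered by $\ell$. Summed over $B$, these costs are at most $\Lambda$.

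Finally, suppose that $e_s$ is bought at time $t$ for $j$ moats, so that $f_s\le(j-1)t$. After Rule 2 is executed, each surviving lineage among these $j$ has a moat containing $u_s$. So at least $j-1$ of them end at time $t$. The bought arcs thus cost at most $\sum_L\tau(L)=\Lambda$. \qed
\end{proof}

In the instance of Phase I, the links of $B$ make all of $U$ reachable. Their arcs therefore contain an $r$-branching cover that includes $U$, and this is our output. In that instance the moats are the strong components of $(U,F)$, other than $\{r\}$, that no link enters. There are polynomially many links. Ages grow at rate 0 or 1, so all event times are multiples of $1/(n!\,\Delta)$, where $\Delta$ is a common denominator of the costs. Hence the algorithm runs in polynomial time.

\subsection{Charging the moats}
We now compare $\Lambda$ with the cost of a fractional solution. The logarithm below arises as in the analysis of greedy set cover \cite{Chvatal}. The additional problem is that many moats may charge the same arc one after another.

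\begin{lemma}\label{lem:charge}
Run Phase II on a covering instance. Let $z\ge0$ be a vector on the arcs, $\gamma>0$ and $b\ge1$. Suppose that at each regular time every moat $M$ is given a set $P\subseteq\delta^-(M^+)$, piecewise constant in time, and that no arc lies in more than $b$ of these sets at once. Let $\Lambda_0$ be the total time, summed over the moats, during which $z(P)<\gamma$. Then
$$\gamma\left(\tfrac34\Lambda-\Lambda_0\right)\le c_U(z)+(10+\ln b)\,c_W(z).$$
\end{lemma}
\begin{proof}
The pairs $(L,t)$, with $L$ a lineage and $t<\tau(L)$ regular, have total measure $\Lambda$. Each lineage $L$ \textit{marks} two groups of pairs.
\begin{itemize}
\item It marks the pairs $(L,t)$ with $t\ge\frac78\tau(L)$.
\item If a later moat contains the last moat of $L$, let the first such moat belong to the lineage $L'$ and appear at time $a$. Then $L$ marks the pairs $(L',t)$ with $a-\frac18\tau(L)\le t\le a$.
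\end{itemize}
The marked pairs have measure at most $\Lambda/4$. Let $\lambda_e$ be the measure of the unmarked pairs whose set $P$ contains $e$. Then $\gamma(\frac34\Lambda-\Lambda_0)\le\sum_ez_e\lambda_e$, and it remains to bound $\lambda_e$.

Suppose that $e$ has its head $v$ in $U$. If $e\in\delta^-(M^+)$, then $v\in M$ and $d(v)<c_e$. This follows from (R1) if the tail is in $U$, and from the definition of attachment otherwise. Hence $\lambda_e\le c_e$.

Now let $e=(u,s)$ with $s\in W$. By (R2), at most $1+\min\{b,c_e/t\}$ of the sets $P$ contain $e$ at time $t$, and at most one does if $t\ge c_e$. So the times $t\le8c_e$ contribute to $\lambda_e$ at most
$$8c_e+\int_0^{c_e}\min\{b,c_e/t\}\,dt=(9+\ln b)c_e.$$

To handle later times, suppose that $e\in\delta^-(M^+)$ for the moat $M$ of $L$ at time $t$. Let $(s,v)$ attach $s$ to $M$. Applying (R1) to the link $u,s,v$ gives the following.
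\begin{quote}
$(*)$ By time $t+c_e$, either $L$ has ended or its moat contains $u$.
\end{quote}
In particular, any one lineage contributes at most $c_e$ to $\lambda_e$. We show that only one lineage contributes after time $8c_e$.

List the lineages whose moats ever contain $u$ as $L_1,L_2,\dots$, in chronological order. Moats are disjoint, so $\tau(L_1)\le\tau(L_2)\le\cdots$. Let $(L,t)$ be as above, unmarked, with $t>8c_e$. Then $\tau(L)-t>\tau(L)/8>c_e$. By $(*)$, $L$ acquires $u$ at a time $a\in[t,t+c_e]$, and so $L=L_i$ for some $i$. If $i>1$, the moat of $L$ that acquires $u$ is the first later moat to contain the last moat of $L_{i-1}$. Since $(L,t)$ is unmarked, $\tau(L_{i-1})/8<a-t\le c_e$. Thus $L$ is the first lineage in the list with $\tau(L)>8c_e$, and this depends only on $e$. Altogether $\lambda_e\le(10+\ln b)c_e$. \qed
\end{proof}

\subsection{Finding an obstruction}
The next lemma is the heart of the proof. It starts from many nodes that receive little of a fractional solution except through a set $X$ of small total value. It raises the connectivity through $X$ one unit at a time, as is done for rooted connectivity problems in \cite{Chan,Nutov}. Each round may sacrifice half of the candidate elements. We can afford this, because their initial surplus is exponential in $k$.

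\begin{lemma}\label{lem:extract}
Let $H$ be a digraph whose nodes are partitioned into a set $K\ni r$ and a stable set $X$. Let $Q\subseteq Q^+\subseteq K\setminus r$ with $N=|Q^+|\ge1$ and $|Q|\ge N/4$. Let $k\ge1$ be an integer and $z\ge0$ a vector on the arcs. Suppose that
\begin{description}
\item[(a)] $z(\delta^-(S))\ge1$ for every set $S$ that meets $K$ and avoids $r$;
\item[(b)] $z(\delta^-(s))\le1/(2k)$ for all $s\in X$, and $\sum_{s\in X}z(\delta^-(s))\le2^{-5k-10}N$;
\item[(c)] $z(K:v)\le1/32$ for all $v\in Q$;
\item[(d)] every node of $K$ is reachable from $Q^+\cup r$ in $H-X$.
\end{description}
Then there are a nonempty $Y\subseteq X$ and a set $Q'\subseteq Q$ with $|Q'|\ge2^k|Y|$ such that every node of $Q'$ has at least $k$ in-neighbors in $Y$. Moreover, for every $Z\subseteq Y$ with $|Z|<k$, all of $K$ is reachable in $H-Z$, and all of $Y\setminus Z$ is reachable in $H-Z-Q'$.
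\end{lemma}
\begin{proof}
\textit{Step 1: the invariant.}
We construct sets $Q=Q_0\supseteq\dots\supseteq Q_k$ and $\emptyset=Y_0\subseteq\dots\subseteq Y_k\subseteq X$. Write $q_i=|Q_i|$. Call a nonempty $S\subseteq K\setminus r$ \textit{$i$-closed} if every arc from $K\setminus S$ to $S$ has its head in $Q_i$. Let $\rho_i(S)$ count the nodes of $Y_i$ with an in-neighbor outside $S$ and an out-neighbor in $S$. We maintain
\begin{equation}\label{eq:inv}
q_i\ge2^{-i}q_0,\qquad |Y_i|\le\frac{i\,q_0}{2\cdot8^k},\qquad \rho_i(S)\ge i\ \mbox{ for all $i$-closed } S.
\end{equation}
This holds for $i=0$. Suppose that it holds for some $i<k$.

\smallskip\noindent\textit{Step 2: a covering instance.}
Let $\mathcal C$ be the family of $i$-closed sets $S$ with $\rho_i(S)=i$. The intersection and the union of two $i$-closed sets that meet are $i$-closed. The function $\rho_i$ is submodular: a node counted for $S\cap S'$ or $S\cup S'$ is counted for $S$ or $S'$, and a node counted for both of the former is counted for both of the latter. By (\ref{eq:inv}), $\mathcal C$ is therefore an intersecting family.

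Consider the covering instance on $H-Y_i$ with $U=K$, $W=X\setminus Y_i$ and family $\mathcal C$. Give cost 1 to the arcs from $K$ to $Q_i$, cost $8^k$ to the arcs entering $W$, and cost 0 to the others.

The restriction of $2z$ is a fractional cover. To see this, take a node set $S'$ of $H-Y_i$ with $S=S'\cap K\in\mathcal C$, and add to it the nodes of $Y_i$ that feed $S$. By (a), the resulting set has entering value at least 1 in $H$. No entering arc has its tail in $Y_i$. Those with head in $Y_i$ end in the $i$ nodes counted by $\rho_i(S)$, so by (b) their value is at most $1/2$. The rest enter $S'$ in $H-Y_i$.

\smallskip\noindent\textit{Step 3: one round.}
Run Phases II and III on this instance. By (d), every $i$-closed set meets $Q^+$, so there are never more than $N$ moats. Let $t_0=2^{-k-5}$. Give each moat $M$ the set $P=\emptyset$ before time $t_0$, and $P=\delta^-(M^+)$ afterwards. By (R2), an arc lies in at most $8^k/t_0=2^{4k+5}$ of these sets at once. Apply Lemma~\ref{lem:charge} to $2z$, with $\gamma=1$ and $b=2^{4k+5}$. Note that $10+\ln b\le2^{k+4}$ and $q_i\ge2^{-k-1}N$. Using (b) and (c), we get
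$$\Lambda_0\le Nt_0\le\frac{q_i}{16},\qquad c_U(2z)\le\frac{q_i}{16},$$
$$(10+\ln b)\,c_W(2z)\le2^{k+4}\cdot2\cdot8^k\cdot2^{-5k-10}N\le\frac{q_i}{16}.$$
Hence $\Lambda\le q_i/4$. By Lemma~\ref{lem:cost}, we obtain links that enter every member of $\mathcal C$ and whose arcs cost at most $q_i/2$ in total.

Obtain $Q_{i+1}$ from $Q_i$ by removing the heads of the arcs of cost 1 that are used. Obtain $Y_{i+1}$ from $Y_i$ by adding the inner nodes of the links. The two cardinality bounds in (\ref{eq:inv}) follow from the bound on the cost. An $(i+1)$-closed set $S$ is $i$-closed, so either $\rho_i(S)\ge i+1$ or $S\in\mathcal C$. In the second case one of our links enters $S$. That link is not a single arc, since the head of such an arc is not in $Q_{i+1}$. Its inner node gives $\rho_{i+1}(S)\ge i+1$. This proves (\ref{eq:inv}) for $i+1$.

\smallskip\noindent\textit{Step 4: after $k$ rounds.}
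Let $Y=Y_k$. The set $Q_k$ is nonempty, and each of its nodes forms a $k$-closed set. So each has at least $k$ in-neighbors in $Y$, and $Y\ne\emptyset$. Since $k\le2^k$, (\ref{eq:inv}) gives $q_k\ge2^{k+1}|Y|$.

Let $H'$ be the subgraph induced by $K\cup Y$, without the arcs from $K$ to $Q_k$. Call $Z\subseteq Y$ \textit{small} if $|Z|<k$. For small $Z$, all of $K$ is reachable in $H'-Z$. Otherwise the unreachable nodes of $K$ form a $k$-closed set $S$, and every node counted by $\rho_k(S)$ lies in $Z$, contrary to (\ref{eq:inv}). Every node of $Y$ has an in-neighbor in $K$, so $Y\setminus Z$ is reachable as well.

\smallskip\noindent\textit{Step 5: few elements are needed to reach $Y$.}
For $R\subseteq Q_k$, write $H_R=H'-(Q_k\setminus R)$. Choose $R$ minimal such that $Y\setminus Z$ is reachable in $H_R-Z$ for every small $Z$. By Step 4 such a set exists. We claim that $|R|\le k|Y|$.

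For $s\in Y$, let $R_s$ be the set of $v\in R$ from which $H_R$ has a path to $s$ with all inner nodes in $K$. These inner nodes lie outside $Q_k$, by the definition of $H'$. By Menger's theorem, $H_R$ has $k$ paths from $r$ to $s$, not necessarily distinct, no two of which share a node of $Y\setminus s$. If such a path meets $R_s$, reroute it from its first node in $R_s$ to $s$ through $K$. The $k$ resulting walks still share no node of $Y\setminus s$, and together they use a set $R'_s$ of at most $k$ nodes of $R_s$.

Let $v\in R$. By minimality, for some small $Z$, a node of $Y\setminus Z$ is unreachable in $H_R-Z-v$. Take a path from $r$ to that node in $H_R-Z$. Let $s$ be the first node of $Y$ on this path that is unreachable in $H_R-Z-v$. Then $v$ lies between $s$ and the preceding node of $Y\cup r$, so $v\in R_s$. One of the $k$ walks to $s$ avoids $Z$, and it must contain $v$. Thus $v\in R'_s$, which proves the claim.

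The set $Q'=Q_k\setminus R$ has at least $(2^{k+1}-k)|Y|\ge2^k|Y|$ nodes and has all the required properties. \qed
\end{proof}

\subsection{Performance guarantee}
We return to the covering instance of Phase I.

\begin{lemma}\label{lem:select}
Suppose that there is no obstruction of order $k$, and let $b=2^{5k+10}$. At every regular time, the moats $M$ can be given sets $P_M\subseteq\delta^-(M^+)$ such that no arc lies in more than $b$ of them, and $x'(P_M)\ge1/32$ for at least three quarters of the moats.
\end{lemma}
\begin{proof}
Let $N$ be the number of moats. The \textit{bundle of $M$ at $v$} is the set of arcs of $\delta^-(M^+)$ with head $v$. We process the moats one by one, and call a node of $W$ \textit{full} once bundles at it have been taken by $b$ moats. If the bundles of $M$ at nodes that are not full have total $x'$-value at least $1/32$, then $M$ takes a minimal collection of them with value at least $1/32$, and $P_M$ is their union. Otherwise $M$ is \textit{rejected}, and $P_M=\emptyset$. No arc lies in more than $b$ of the sets. Suppose that more than $N/4$ moats are rejected. We shall find an obstruction of order $k$.

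Let $X$ be the final set of full nodes. If $M$ takes a bundle at a node of $W$, then minimality gives $x'(P_M)<1/32+1/(2k)\le17/32$. A bundle taken by $M$ at $s\in W$ has value $x'(\delta^-(s))-x'(M:s)$. The moats are disjoint, so the $b$ bundles taken at $s\in X$ have total value at least $(b-1)\,x'(\delta^-(s))$. Hence
\begin{equation}\label{eq:full}
\sum_{s\in X}x'(\delta^-(s))\le\frac{17N}{32(b-1)}\le\frac Nb .
\end{equation}
For a rejected moat, the bundles at nodes outside $X$ have total value less than $1/32$.

The \textit{core} $M^\circ$ of a moat $M$ consists of $M$ and the inner nodes of the links of $F$ with both ends in $M$. It induces a strongly connected subgraph of $G$. Each of these inner nodes is attached to $M$, whichever rule added its link, and by (R2) it is attached to no other moat. So $M^\circ\subseteq M^+$, and $M^\circ$ is disjoint from $M_1^+$ for every other moat $M_1$. Full nodes are attached to at least two moats. They therefore lie on no link of $F$ and in no core.

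Form $H$ from $G$ as follows. Delete the nodes of $W$ that have no entering arc; none of them is full or in a core. Contract each core $M^\circ$ to a node $v_M$, delete loops, and merge parallel arcs, adding their $x'$-values. Let $K$ be the set of nodes of $H$ outside $X$. Let $Q^+$ be the set of all $v_M$, and $Q$ the set of those with $M$ rejected. Define $z$ by three cases.
\begin{enumerate}
\item If $M$ is rejected and $s\in M^+\setminus(M^\circ\cup X)$ is a node of $H$, then $z(s,v_M)$ is the value of the bundle of $M$ at $s$.
\item On the other arcs from $K$ to $Q$, and on the arcs entering $X$, $z=x'$.
\item On all remaining arcs, $z=1$.
\end{enumerate}

We check the hypotheses of Lemma~\ref{lem:extract}. Condition (b) follows from $X\subseteq W$ and (\ref{eq:full}). Condition (c) holds because $z(K:v_M)$ is at most the total value of the bundles of $M$ at nodes outside $X$. For (d), every node of $U$ can be reached from $r$ or from a moat along links of $F$, and these avoid $X$. Every undeleted node of $W$ has an in-neighbor in $U$.

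For (a), let $S$ meet $K$ and avoid $r$. We may assume that no arc of the third kind enters $S$. Let $S_1\subseteq V$ be obtained from $S$ by expanding the contracted nodes. Then $S_1$ meets $U$, because an uncontracted node of $W\setminus X$ in $S$ has all its in-neighbors in $S$. Obtain $S_2$ from $S_1$ by adding the deleted nodes, and the sets $M^+\setminus X$ for all $v_M\in S\cap Q$. Consider an arc of $G$ entering $S_2$.
\begin{itemize}
\item If its head is in $S_1$, it is part of an arc of the second kind entering $S$.
\item Otherwise its head $s$ lies in $M^+\setminus(X\cup S_1)$ for some $v_M\in S\cap Q$. All arcs entering $S_2$ at $s$ belong to the bundle of $M$ at $s$. The value of that bundle is $z(s,v_M)$, and the arc $(s,v_M)$ enters $S$.
\end{itemize}
So $z(\delta^-(S))\ge x'(\delta^-(S_2))\ge1$ by Proposition~\ref{prop:phase1}.

Let $Y$ and $Q'$ be given by Lemma~\ref{lem:extract}, and let $\mathcal M=\{M^\circ\mid v_M\in Q'\}$. Then (O1) holds. The cores are strongly connected and avoid $Y$, so a path of $H$ lifts to a path of $G$ that meets the same cores and the same nodes of $Y$. This gives (O2). It also shows that the vertex cover $U$ is reachable in $G-Z$ whenever $Z\subseteq Y$ and $|Z|<k$, which gives (O3). So $(Y,\mathcal M)$ is an obstruction of order $k$, a contradiction. \qed
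\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. By Proposition~\ref{prop:sigma}, the algorithm tries $k=\sigma+1$. For that run, apply Lemma~\ref{lem:charge} to $x'$ with $\gamma=1/32$ and the sets of Lemma~\ref{lem:select}, kept fixed between consecutive non-regular times. Then $\Lambda_0\le\Lambda/4$, and
$$\frac{\Lambda}{64}\le2k\,c_U(x)+\bigl(10+(5k+10)\ln2\bigr)c_W(x)\le(3.5k+17)\,c(x).$$
By Lemma~\ref{lem:cost}, the output costs at most $(448k+2176)\,c(x)\le448(\sigma+6)\,c(x)$. In every run, $U$ contains all nodes $v$ with $x(\delta^-(v))\ge1/2$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:classes}]
For DTCP, combine Theorem~\ref{thm:main} with Proposition~\ref{prop:sigma}. The cut relaxation of QDST requires $x(\delta^-(S))\ge1$ for all $S\subseteq V\setminus r$ containing a terminal. Its solutions lie in $\DTC(G)$, and the tree of Theorem~\ref{thm:main} contains all terminals. So the same ratios hold.

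For tightness, $\gap(G_k,r)\ge k/32$. The same lower bound holds for QDST with the sinks as terminals. Indeed, under the costs of Theorem~\ref{thm:lower}, every Steiner tree is an $r$-branching cover, while value $1/h$ on the arcs leaving $r$ and value 1 on the arcs of cost 0 is a fractional solution of cost at most $2q$. The outdegrees of $G_k$ are at most $k2^k$. Its underlying graph $K_{k,\,k2^k+1}$ has no $K_{k+2}$ minor. It has $2^{O(k)}$ edges, and hence Euler genus $2^{O(k)}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:dich}]
Sufficiency follows from Corollary~\ref{cor:classes}. If $\mathcal G$ contains subdivisions of all complete graphs, it contains a subdivision of $K_{k,\,k2^k+1}$ for every $k$. Direct each edge both ways, and let $Y$ be the set of the $k$ branch nodes of the smaller side. Put $r$ in one component of $G-Y$, and let $\mathcal M$ consist of the other components. This is an obstruction of order $k$, so Theorem~\ref{thm:lower} applies. \qed
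\end{proof}

\section{Final remarks}
On every feasible rooted digraph, the integrality gap of directed tree cover is determined, up to a constant factor, by the set cover obstructions that the digraph contains. The linear dependence on $\sigma$ is also the best that a polynomial-time algorithm can guarantee in terms of $\sigma$, unless $P=NP$. Indeed, Set Cover with sets of size at most $D$ is $NP$-hard to approximate within $\ln D-O(\ln\ln D)$ \cite{Trevisan}, and the reduction of \cite{Nguyen} turns such instances into digraphs with $\sigma\le\log_2D$.

We have not optimized the constants, and on planar graphs the ratio 20 of \cite{FM} remains better. We also have not addressed the complexity of computing $\sigma$. Finally, Phase I needs a solution of the linear program. It would be interesting to know whether a purely combinatorial algorithm can achieve ratio $O(1+\sigma(G,r))$.

\end{document}
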